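\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{On the Existence of Dirac--Frenkel Velocities in Tensor Spaces of Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy formulate the Dirac--Frenkel principle in a reflexive tensor Banach space through best approximations from the tangent spaces of the Tucker manifold. We study how far this extends to the non-reflexive space of real continuous functions on a product of $d$ cubes. For $d\ge3$, the tangent space at a non-zero tensor is proximinal if and only if the tensor is elementary and has no zero. For $d=2$ we characterise the elementary tensors with a proximinal tangent space, and we show that proximinality fails in every higher rank if both minimal subspaces have unique continuation, as Chebyshev and analytic subspaces do. This hypothesis cannot simply be dropped. More generally, let $G\subset C(S)$ and $H\subset C(T)$ be non-zero finite-dimensional subspaces with unique continuation, on compact metric spaces without isolated points. We prove that $G\otimes C(T)+C(S)\otimes H$ is proximinal if and only if both have continuous metric selections and one of them is one-dimensional. Finally, at the tensor $1+st$ on the unit square, every $C^1$ function has a best approximation in the tangent space, while some Lipschitz function has none.
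\end{abstract}

\section{Introduction}

The Dirac--Frenkel variational principle replaces a differential equation $\dot{\mathbf u}=\mathbf F(\mathbf u)$ in a tensor space by an equation on the manifold $\mathfrak M_{\mathfrak r}$ of tensors with fixed Tucker rank $\mathfrak r$. If $\bZ(\bv)$ is the tangent space at $\bv$, then the reduced velocity $\dot\bv\in\bZ(\bv)$ has to satisfy
\begin{equation}\label{DF}
\|\dot\bv-\mathbf F(\bv)\|=\inf_{\mathbf z\in\bZ(\bv)}\|\mathbf z-\mathbf F(\bv)\|.
\end{equation}
A velocity exists for every $\mathbf F$ exactly when $\bZ(\bv)$ is \emph{proximinal}, that is, when every element of the ambient space has a best approximation in it. Falc\'o, Hackbusch and Nouy \cite{FHN} showed that $\bZ(\bv)$ is closed and complemented for norms that make the tensor product continuous and dominate the injective norm. They deduced that it is proximinal if the ambient space is also reflexive \cite[Theorem 4.15 and Corollary 4.18]{FHN}.

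The uniform norm is a natural test for the last assumption. It controls pointwise errors, and on a tensor product of spaces of continuous functions it is the injective norm itself, so that only reflexivity is missing. In two variables the tangent spaces have the form
\begin{equation}\label{W}
\W(G,H):=G\otimes_a C(T)+C(S)\otimes_a H\subset C(S\times T)
\end{equation}
with finite-dimensional $G\subset C(S)$ and $H\subset C(T)$. These \emph{blending spaces} have a long history in approximation theory \cite{Cheney,LC}. The results closest to ours are the following.
\begin{enumerate}
\item[(a)] The space (\ref{W}) is proximinal if $G$ and $H$ consist of the constants (Diliberto and Straus \cite{DS}). Respess and Cheney \cite{RC} proved that it is proximinal whenever one of the two subspaces has a continuous metric selection and the other a Lipschitz one. Here a metric selection is a map which assigns to each function one of its best approximations.
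\item[(b)] Proximinality can fail when a subspace is not Chebyshev; see \cite{GC} and \cite[Chapter 2]{LC}. The existence of continuous metric selections is itself well understood \cite{LWM,Brown,Fischer,Li}.
\end{enumerate}
On an interval, the metric projection onto a Chebyshev subspace of dimension at least two is continuous but not Lipschitz \cite{Cline}. Hence (a) does not cover a pair of such subspaces, and we know of no published result which decides this case.

This leaves three questions. Are continuous selections necessary for proximinality? Are they sufficient? At which tensors, of any order, can (\ref{DF}) always be solved in the uniform norm? We work with real scalars and with compact metric spaces without isolated points, and we proceed in the following steps.

\begin{itemize}
\item In Sect.~\ref{prelim} we relate tangent spaces to blending spaces and introduce the sign conditions on which our examples are built.

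\item In Sect.~\ref{selections} we show that $\W(G,H)$ can be proximinal only if both $G$ and $H$ have continuous metric selections. The converse holds if one of them is one-dimensional.

\item In Sect.~\ref{cycle} we give the main construction. If $G$ and $H$ have unique continuation and dimension at least two, then $\W(G,H)$ is never proximinal. This includes all Chebyshev pairs of such dimensions, so ``Lipschitz'' cannot be replaced by ``continuous'' in (a). The obstruction is an oscillation at four points, where the oscillation at each point forces the one at the next. We also show that, when $G$ and $H$ are the affine functions on $[0,1]$, a function without best approximation can be Lipschitz but cannot be $C^1$.

\item In Sect.~\ref{tensors} we return to tensors on a product of $d$ cubes. For $d\ge3$, and with no further hypothesis on $\bv\neq0$, the space $\bZ(\bv)$ is proximinal if and only if $\bv$ is elementary and has no zero. For $d=2$ we decide all tensors except some of rank at least two on the unit square, namely some for which a minimal subspace lacks unique continuation.
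\end{itemize}

\section{Tangent spaces, blending spaces and rigid sets}\label{prelim}

All functions are real and $\|\cdot\|$ is the supremum norm. Throughout, $S$ and $T$ are non-empty compact metric spaces without isolated points, and $G\subset C(S)$ and $H\subset C(T)$ are non-zero finite-dimensional subspaces. We write $N(h)$ for the zero set of a function $h$, and $\partial N(h)$ for its boundary relative to the domain of $h$.

\subsection{The tangent spaces of the Tucker manifold}

Let $D=\{1,\ldots,d\}$ with $d\ge2$, let $I_\alpha=[0,1]^{m_\alpha}$ with $m_\alpha\ge1$, and put $\bI=I_1\times\cdots\times I_d$. The completion of $\mathbf V_D={}_a\bigotimes_{\alpha\in D}C(I_\alpha)$ in the injective norm is $C(\bI)$.

For $0\ne\bv\in\mathbf V_D$, the minimal subspace $U_\alpha\subset C(I_\alpha)$ is spanned by the functions obtained from $\bv$ by fixing all variables except $s_\alpha$. Let $H_\alpha$ be the span of the functions obtained by fixing $s_\alpha$ alone. These are the spaces $U^{\min}_\alpha(\bv)$ and $U^{\min}_{D\setminus\{\alpha\}}(\bv)$ of \cite{FHN}. They have the same finite dimension $r_\alpha$, and $H_\alpha\subset{}_a\bigotimes_{\beta\ne\alpha}U_\beta$. The Tucker rank of $\bv$ is $\mathfrak r=(r_\alpha)_{\alpha\in D}$, and $\bv$ is elementary if and only if all $r_\alpha=1$. By \cite[Proposition 4.7]{FHN}, the tangent space of $\mathfrak M_{\mathfrak r}$ at $\bv$ is
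\[
\bZ(\bv)={}_a\bigotimes_{\alpha\in D}U_\alpha+\sum_{\alpha\in D}C(I_\alpha)\otimes_aH_\alpha .
\]
Taking $S=I_\alpha$ and $T=\prod_{\beta\ne\alpha}I_\beta$, we obtain
\begin{equation}\label{sandwich}
C(S)\otimes_aH_\alpha\subset\bZ(\bv)\subset\W(U_\alpha,H_\alpha).
\end{equation}
For $d=2$ we have $\bZ(\bv)=\W(U_1,U_2)$.

\subsection{Blending functions with bounded coefficients}

The elements of $\W=\W(G,H)$ are the functions
\begin{equation}\label{rep}
w(s,t)=x_s(t)+y_t(s)
\end{equation}
with continuous coefficients $x:S\to H$ and $y:T\to G$. We denote by $\W_b$ the larger space in which $x$ and $y$ are only required to be bounded.

Choose points $s_i\in S$ and a basis $(e_i)$ of $G$ with $e_i(s_j)=\delta_{ij}$. For $w\in\W_b$, one choice of coefficients is
\begin{equation}\label{gauge}
y_t=\sum_iw(s_i,t)e_i,\qquad x_s=w(s,\cdot)-\sum_ie_i(s)w(s_i,\cdot).
\end{equation}
These are bounded by a constant times $\|w\|$. A continuous function $w$ belongs to $\W$ if and only if all the functions $x_s$ in (\ref{gauge}) belong to $H$. In particular, $\W$ is closed.

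\begin{lemma}\label{bounded}
For every $f\in C(S\times T)$ we have $\dist(f,\W)=\min_{w\in\W_b}\|f-w\|$.
\end{lemma}

\begin{proof}
A minimising sequence in $\W$ has uniformly bounded coefficients (\ref{gauge}). By Tychonoff's theorem they have a cluster point for pointwise convergence. It defines $w\in\W_b$ with $\|f-w\|\le\dist(f,\W)$.

Conversely, let $w\in\W_b$ be as in (\ref{rep}) and let $\eta>0$. Take finite partitions of unity $(p_i)$ on $S$ and $(q_j)$ on $T$, supported in balls of radius $\eta$ with centres $s_i'$ and $t_j'$. Let $\tilde w\in\W$ have the coefficients $\sum_ip_i(s)x_{s_i'}$ and $\sum_jq_j(t)y_{t_j'}$. Then
\[
(f-\tilde w)(s,t)=\sum_{i,j}p_i(s)q_j(t)\bigl(f(s,t)-x_{s_i'}(t)-y_{t_j'}(s)\bigr).
\]
Bounded subsets of $G$ and $H$ are equicontinuous. Hence each bracket with non-zero weight differs from $(f-w)(s_i',t_j')$ by an amount which tends to zero uniformly as $\eta\to0$. Thus $\dist(f,\W)\le\|f-w\|$.
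\end{proof}

\subsection{Rigid sets}

The next notion is a variant of the extremal signatures of Rivlin and Shapiro \cite{RS}.

\begin{definition}
A set $A\subset S$ with signs $\sigma:A\to\{-1,1\}$ is \emph{rigid} for $G$ if the only $g\in G$ with $\sigma g\ge0$ on $A$ is $g=0$.
\end{definition}

In particular, an element of $G$ is determined by its values on a rigid set.

\begin{lemma}\label{rigid}
Let $O\subset S$ be an open set on which no non-zero element of $G$ vanishes identically. Then $O$ contains a finite rigid set.
\end{lemma}

\begin{proof}
Choose distinct $s_1,\ldots,s_n\in O$ such that $|g|_1:=\sum_i|g(s_i)|$ is a norm on $G$. There are $s_i'\in O$ close to $s_i$, with all $2n$ points distinct, such that $\sum_i|g(s_i)-g(s_i')|\le\frac12|g|_1$ for all $g\in G$. Give $s_i$ the sign $1$ and $s_i'$ the sign $-1$. If $g(s_i)\ge0\ge g(s_i')$ for all $i$, then $|g|_1\le\frac12|g|_1$, so $g=0$.
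\end{proof}

The lemma applies to the complement of any finite set, because such a complement is dense.

\begin{lemma}\label{product}
Let $(A,\sigma)$ be finite and rigid for $G$, and let $(B,\tau)$ be rigid for $H$. If $u\in\W_b$ satisfies $\sigma(s)\tau(t)u(s,t)\ge0$ on $A\times B$, then $u$ has a representation (\ref{rep}) with $x_s=0$ for $s\in A$ and $y_t=0$ for $t\in B$.
\end{lemma}

\begin{proof}
The functionals $g\mapsto\sigma(s)g(s)$, $s\in A$, generate a closed convex cone in $G^*$. By rigidity and separation this cone is $G^*$. It therefore contains the negative of the sum of its generators, so there are $\lambda_s\ge1$ with $\sum_{s\in A}\lambda_s\sigma(s)g(s)=0$ for all $g\in G$. It follows that
\[
k:=\sum_{s\in A}\lambda_s\sigma(s)u(s,\cdot)\in H .
\]
On $B$ the function $\tau k$ is a sum of non-negative terms. Hence $k=0$, and so $u=0$ on $A\times B$. Now use (\ref{gauge}) with points $s_i\in A$. This gives $y_t=0$ for $t\in B$. For $s\in A$ the function $x_s\in H$ vanishes on $B$, so $x_s=0$.
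\end{proof}

\section{Proximinality and continuous metric selections}\label{selections}

\subsection{A necessary condition}

It is convenient to work with a sequential form of continuity.

\begin{definition}
The subspace $H$ has \emph{property (C)} if for every convergent sequence $(f_n)$ in $C(T)$ one can choose best approximations $k_n\in H$ of $f_n$ so that $(k_n)$ converges.
\end{definition}

\begin{remark}\label{FischerLi}
A continuous metric selection clearly gives (C). The converse follows from a theorem of Fischer \cite{Fischer} and Li \cite{Li}. It states that $H$ has a continuous metric selection if and only if, for every $f\in C(T)$ and $\eta>0$, there is $h\in H$ such that all functions in a neighbourhood of $f$ have a best approximation within $\eta$ of $h$.

Indeed, suppose that this fails for $f$ and $\eta$, and let $\mathcal P(f')$ be the set of best approximations of $f'$. For each $n$, the compact sets $\{h\in H:\dist(h,\mathcal P(f'))\le\eta/2\}$ with $\|f'-f\|<1/n$ have empty intersection. Hence finitely many of them do. Listing the corresponding $f'$ for $n=1,2,\ldots$ gives a sequence which violates (C). This converse is used only in Corollary \ref{dimone} and Theorem \ref{blending}.
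\end{remark}

For the single space $C(S)\otimes_aH$, the link between proximinality and selections is classical \cite[Chapter 2]{LC}. The next result shows that the second summand of $\W$ can never make up for a missing selection.

\begin{proposition}\label{necessary}
Let $Z$ be a linear subspace with $C(S)\otimes_aH\subset Z\subset\W(G,H)$. If $Z$ is proximinal in $C(S\times T)$, then $H$ has property (C).
\end{proposition}

\begin{proof}
Let $f_n\to f_0$ in $C(T)$. If $f_0\in H$, then any best approximations of the $f_n$ converge to $f_0$. Otherwise we discard finitely many terms, divide each function by its distance from $H$, and subtract a best approximation of the new limit. We may thus assume that $\dist(f_n,H)=1=\|f_0\|$. Let $k_n$ be a best approximation of $f_n$.

By Lemma \ref{rigid} there are disjoint finite rigid sets $(A_1,\sigma_1)$, $(A_2,\sigma_2)$ for $G$, and disjoint finite rigid sets $(F_1,\tau_1)$, $(F_2,\tau_2)$ for $H$. Put $\eta=\frac12\dist(F_1,F_2)$ and
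\[
B_i=F_i\cup\{t\in T:\dist(t,F_i)\ge\eta\},
\]
with $\tau_i=1$ on $B_i\setminus F_i$. The sets $B_i$ are closed and rigid, they cover $T$, and both contain $F_1$. Since $\tau_i$ is continuous on $B_i$, it extends to a function of norm one in $C(T)$.

Fix $a\in S\setminus(A_1\cup A_2)$. Extend $\sigma_1,\sigma_2$ to functions of norm one in $C(S)$, and choose a continuous $\chi:S\to[0,1]$ equal to $1$ near $a$, in such a way that these three functions have disjoint supports. Choose distinct points $a_n\to a$ and continuous functions $\chi_n:S\to[0,1]$ with $\chi_n(a_n)=1$ and with pairwise disjoint supports in $\{\chi=1\}$. The series in
\[
f=\sigma_1\otimes\tau_1+\sigma_2\otimes\tau_2+\chi\otimes f_0+\sum_{n\ge1}\chi_n\otimes(f_n-f_0)
\]
converges uniformly, so $f$ is continuous. By convexity of the norm,
\[
\Bigl\|f-\sum_{n\le M}\chi_n\otimes k_n\Bigr\|\le\max\Bigl\{1,\sup_{n>M}\|f_n\|\Bigr\}\longrightarrow1\qquad(M\to\infty).
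\]
Since $Z$ is proximinal, there is $z\in Z$ with $\|f-z\|\le1$.

On $A_i\times B_i$ we have $f=\sigma_i\otimes\tau_i=\pm1$, and hence $(\sigma_i\otimes\tau_i)z\ge0$. By Lemma \ref{product}, for every $s\in S$ the function $z(s,\cdot)$ agrees on $B_i$ with an element of $H$. The two elements agree on $F_1$, so they are equal. Thus $z(s,\cdot)\in H$. As $f(a_n,\cdot)=f_n$, the functions $z(a_n,\cdot)$ are best approximations of the $f_n$, and they converge to $z(a,\cdot)$.
\end{proof}

Property (C) restricts zero sets. For continuous selections, restrictions of this kind are known from \cite{LWM,Brown,LiBook}. We derive those that we need directly from (C).

\begin{lemma}\label{zeros}
Assume that $H$ has property (C), and let $0\neq h\in H$.
\begin{enumerate}
\item[(a)] The set $\partial N(h)$ is finite.
\item[(b)] If $\dim H=1$, then $\partial N(h)$ is empty, or it is a single point near which $h\ge0$ or $h\le0$.
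\item[(c)] If $T$ is a cube of dimension at least two, then $\dim H=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\|h\|\le1$. For a finite set $F\subset N(h)$ with signs $\tau$, let $K(F)$ be the cone of those $k\in H$ which satisfy $\tau(b)k\ge0$ near each $b\in F$. We claim that
\begin{equation}\label{span}
h\in\spn K(F).
\end{equation}
Extend $\tau$ continuously to $T$ with $\|\tau\|\le1$, and put $f_0=\tau(1-|h|)$. The functions $R_n=f_0-(-1)^nh$ have norm at most one and equal $\tau$ on $F$. Let $\tilde R_n$ be the truncation of $(1+1/n)R_n$ to $[-1,1]$. Then $\tilde R_n=\tau(b)$ near each $b\in F$, and $f_n:=(-1)^nh+\tilde R_n$ tends to $f_0$. By (C) there are best approximations $k_n$ of $f_n$ with a limit $k$. They satisfy $\|f_n-k_n\|\le\|\tilde R_n\|\le1$, which implies $k_n-(-1)^nh\in K(F)$. Hence $k\pm h\in\spn K(F)$, and (\ref{span}) follows.

(a) Suppose that $\partial N(h)$ is infinite. Choose $(F,\tau)$ so that $L=\spn K(F)$ has the least possible dimension $q$, and take distinct $b_0,\ldots,b_q\in\partial N(h)\setminus F$. Each $b_i$ is a limit of points at which $h\ne0$. Since $h\in L$, evaluation at such a point is a non-zero functional on $L$. After normalisation, a subsequence of these functionals converges to some $\varphi_i\in L^*$ of norm one.

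There is a non-trivial relation $\sum_ic_i\varphi_i=0$. Form $F'$ by adding to $F$ each $b_i$ with $c_i\ne0$, with the sign of $c_i$. Every $k\in K(F')\subset L$ satisfies $c_i\varphi_i(k)\ge0$ for all $i$, so all these numbers vanish. Thus $\spn K(F')$ is a proper subspace of $L$, a contradiction.

(b) Suppose that $h$ takes both signs in every neighbourhood of some $b\in N(h)$. Then $K(\{b\})=\{0\}$, contrary to (\ref{span}). Next suppose that $\partial N(h)$ contains two points. Choose the sign at the first so that it excludes $h$, and the sign at the second so that it excludes $-h$. Again the cone is $\{0\}$.

(c) If $\dim H\ge2$, then two point evaluations are independent on $H$, so some $h\in H$ takes both signs. The set $\{h>0\}$ is then a non-empty, proper, open and closed subset of $T\setminus\partial N(h)$. By (a), the latter set is connected. This is a contradiction.
\end{proof}

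\subsection{A sufficient condition}

\begin{definition}
The subspace $G$ is \emph{simple} if it has a basis $g_1,\ldots,g_n$ with $g_ig_j=0$ for $i\ne j$ and with one of the following properties:
\begin{enumerate}
\item[(i)] all the sets $\partial N(g_i)$ are empty;
\item[(ii)] the $g_i$ have a common zero $a$ such that $\partial N(g_i)\subset\{a\}$ and $g_i\ge0$ near $a$, for all $i$.
\end{enumerate}
\end{definition}

By Lemma \ref{zeros}(b), a one-dimensional subspace with property (C) is simple.

\begin{lemma}\label{select}
Let $G$ be simple, and let $t\mapsto\phi_t$ be a continuous map from a metric space $X$ into the space of bounded functions on $S$. Assume that $\dist(\phi_t,G)\le1$ for all $t$ and, in case (ii), that each $\phi_t$ is continuous at $a$. Then there is a continuous $y:X\to G$ with $\|\phi_t-y_t\|\le1$ for all $t$.
\end{lemma}

\begin{proof}
By convexity and a partition of unity, it suffices to find $y$ near a given $t_0\in X$. The sets $\{g_i\ne0\}$ are disjoint, so the coefficients of $y_t$ can be chosen separately. For $g=g_i$, the admissible coefficients form the non-empty interval with end points
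\[
\ell(t)=\sup_{g(s)\ne0}\Bigl(\frac{\phi_t(s)}{g(s)}-\frac1{|g(s)|}\Bigr),\qquad
u(t)=\inf_{g(s)\ne0}\Bigl(\frac{\phi_t(s)}{g(s)}+\frac1{|g(s)|}\Bigr).
\]
In case (i) the set $\{g\ne0\}$ is compact. Hence $|g|$ has a positive lower bound on it, and $\ell$ is continuous.

In case (ii), assume first that $\phi_{t_0}(a)\le0$. For $(s,t)$ near $(a,t_0)$ we have $\phi_t(s)\le\frac12$, so the expression under the supremum is at most $-1/(2g(s))$. This tends to $-\infty$ as $s\to a$, whereas $\ell$ is bounded below near $t_0$. For $t$ near $t_0$ we may therefore omit a fixed open neighbourhood of $a$ from the supremum. The rest of $\{g\neq0\}$ is compact, so $\ell$ is continuous near $t_0$. If $\phi_{t_0}(a)\ge0$, the same argument applies to $u$.
\end{proof}

Take $X=C(S)\setminus G$ and $\phi_f=f/\dist(f,G)$. The map $f\mapsto\dist(f,G)\,y_f$, extended by the identity on $G$, is a continuous metric selection. Thus every simple subspace has one. In dimension one this is due to Lazar, Wulbert and Morris \cite{LWM}.

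\begin{proposition}\label{sufficient}
If $G$ is simple and $H$ has a continuous metric selection $\pi$, then $\W(G,H)$ is proximinal.
\end{proposition}

\begin{proof}
Since $\W$ is closed, it suffices to consider $f$ with $\dist(f,\W)=1$. Take a minimising sequence with uniformly bounded continuous coefficients $(x^n,y^n)$. Replace $x^n_s$ by $\pi(f^n_s)$, where $f^n_s(t)=f(s,t)-y^n_t(s)$. This keeps the coefficients bounded and does not increase the error. A pointwise cluster point $(x,y)$ defines an element of $\W_b$ with error at most one.

In case (ii), all elements of $G$ vanish at $a$. Hence $f^n_s\to f^n_a=f(a,\cdot)$ in $C(T)$ as $s\to a$, uniformly in $n$. So the maps $x^n$ are equicontinuous at $a$, and $x$ is continuous at $a$.

In both cases Lemma \ref{select} applies to $\phi_t(s)=f(s,t)-x_s(t)$. It allows us to replace $y$ by a continuous $\tilde y$, with error still at most one. Finally, we replace $x_s$ by the image under $\pi$ of the function $t\mapsto f(s,t)-\tilde y_t(s)$. This does not increase the error, and both coefficients are now continuous.
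\end{proof}

Propositions \ref{necessary} and \ref{sufficient}, together with Remark \ref{FischerLi}, give the following result.

\begin{corollary}\label{dimone}
If $\W(G,H)$ is proximinal, then $G$ and $H$ have continuous metric selections. The converse holds if $\min\{\dim G,\dim H\}=1$.
\end{corollary}

\section{The blending space of two subspaces with unique continuation}\label{cycle}

We say that $G$ has \emph{unique continuation} if no non-zero $g\in G$ vanishes on a non-empty open set. This holds for spaces of real analytic functions on a cube. It also holds for Chebyshev subspaces, whose non-zero elements have fewer than $\dim G$ zeros.

\subsection{A function without best approximation}

The construction needs unique continuation only on a part of the domain.

\begin{definition}
The subspace $G$ has \emph{property (P)} if there are a closed set $S_0\subset S$ without isolated points, points $a_0,a_1\in S_0$ and functions $g_0,g_1\in G$ such that $G|_{S_0}$ has unique continuation on $S_0$ and
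\[
\|g_i\|=1,\qquad g_i(a_j)=\delta_{ij}\qquad(i,j\in\{0,1\}).
\]
\end{definition}

\begin{example}\label{auerbach}
If $G$ has unique continuation and $n=\dim G\ge2$, then $G$ has property (P) with $S_0=S$. This follows from Auerbach's classical argument. For a basis $(e_i)$ of $G$, choose $a_0,\ldots,a_{n-1}$ maximising $|\det(e_i(a_j))|$. By Cramer's rule, the Lagrange functions of these points have norm one.
\end{example}

\begin{example}\label{splines}
The space of continuous splines of degree $m\ge1$ on $[0,1]$ with finitely many fixed knots has property (P). If $c$ is the first interior knot, take $S_0=[0,c]$, $a_0=0$, $a_1=c$, $g_0(s)=(1-s/c)_+^m$ and $g_1=1-g_0$.
\end{example}

Assume now that both $G$ and $H$ have property (P), and denote the data for $H$ by $T_0$, $b_0,b_1$, $h_0,h_1$. Define
\begin{align*}
P&=(1-|g_1|)\otimes h_0+(1-|g_0|)\otimes h_1\in C(S)\otimes_aH,\\
Q&=g_1\otimes(1-|h_1|)+g_0\otimes(1-|h_0|)\in G\otimes_aC(T).
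\end{align*}
For $s=a_i$ we have $(P,Q)=(h_i,1-|h_i|)$, and for $t=b_i$ we have $(P,Q)=(1-|g_{1-i}|,g_{1-i})$. Therefore
\begin{equation}\label{frame}
|P|+|Q|=1\quad\text{on }\Gamma:=(\{a_0,a_1\}\times T)\cup(S\times\{b_0,b_1\}).
\end{equation}
Moreover, $(P,Q)=(1,0)$ at $(a_i,b_i)$ and $(P,Q)=(0,1)$ at $(a_i,b_{1-i})$.

By Lemma \ref{rigid}, applied on $S_0$, we can choose pairwise disjoint finite sets $A_k\subset S_0\setminus\{a_0,a_1\}$, $k\ge0$, with signs $\sigma$, such that
\begin{equation}\label{chain}
(A_k,\sigma)\text{ is rigid for }G|_{S_0},\qquad \max_{s\in A_k}\dist(s,a_{k\bmod2})\longrightarrow0 .
\end{equation}
Choose sets $B_k\subset T_0\setminus\{b_0,b_1\}$ with signs $\tau$ in the same way. Let $E$ be the union of the disjoint blocks listed below, and define signs on it by
\[
\varepsilon(s,t)=
\begin{cases}
\sigma(s)\tau(t)&\text{on }A_0\times B_0,\\
\tau(t)&\text{on }A_k\times B_{k-1},\ k\ge1,\\
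\sigma(s)&\text{on }A_k\times B_k,\ k\ge1.
\end{cases}
\]
These blocks approach the four points $(a_1,b_0)$, $(a_1,b_1)$, $(a_0,b_1)$, $(a_0,b_0)$ in cyclic order. Extend $\sigma$ and $\tau$, for the moment arbitrarily, to functions on $S$ and $T$ with values in $[-1,1]$, and put
\[
w^*(s,t)=\sigma(s)P(s,t)+\tau(t)Q(s,t).
\]
Then $w^*\in\W_b$. The values of $P$ and $Q$ at the four points show that
\begin{equation}\label{limit}
\max_{A_k\times(B_{k-1}\cup B_k)}|w^*-\varepsilon|\longrightarrow0\qquad(k\to\infty).
\end{equation}

\begin{lemma}\label{forcing}
Let $f\in C(S\times T)$ satisfy $\|w^*-f\|\le1$ and $w^*-f=\varepsilon$ on $E$. Then $f$ has no best approximation in $\W(G,H)$.
\end{lemma}

\begin{proof}
By Lemma \ref{bounded}, a best approximation $w\in\W$ would satisfy $\|w-f\|\le1$. Put $u=w^*-w$. On $E$ we have
\[
\varepsilon u=1-\varepsilon(w-f)\ge0 .
\]
Restrict all functions to $S_0\times T_0$. Lemma \ref{product}, applied to $A_0\times B_0$, gives a representation $u(s,t)=x_s(t)+y_t(s)$ with $x_s\in H|_{T_0}$, $y_t\in G|_{S_0}$ and $y_t=0$ for $t\in B_0$.

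Suppose that $y_t=0$ for all $t\in B_{k-1}$. For $s\in A_k$, the inequality on $A_k\times B_{k-1}$ says that $\tau x_s\ge0$ on $B_{k-1}$. By rigidity, $x_s=0$. For $t\in B_k$, the inequality on $A_k\times B_k$ then says that $\sigma y_t\ge0$ on $A_k$, so $y_t=0$. By induction, $w=w^*$ on $A_k\times B_k$ for all $k\ge1$.

For large even $k$ the function $g_0$ is positive on $A_k$, so rigidity requires $\sigma$ to take both signs on $A_k$. By (\ref{limit}), both $1$ and $-1$ are cluster values of $w$ at $(a_0,b_0)$. This contradicts the continuity of $w$.
\end{proof}

\begin{theorem}\label{main}
If $G$ and $H$ have property (P), then $\W(G,H)$ is not proximinal in $C(S\times T)$.
\end{theorem}

\begin{proof}
The set $\bigcup_kA_k$ is closed and discrete in $S\setminus\{a_0,a_1\}$. By Tietze's theorem we may take $\sigma$ continuous on $S\setminus\{a_0,a_1\}$, and likewise $\tau$ continuous on $T\setminus\{b_0,b_1\}$. Then $w^*$ is continuous outside $\Gamma$.

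The set $E$ is disjoint from $\Gamma$ and accumulates only at the four points $(a_i,b_j)$. By (\ref{limit}), the function equal to $0$ on $\Gamma$ and to $w^*-\varepsilon$ on $E$ is continuous on the closed set $\Gamma\cup E$. Extend it to $f_1\in C(S\times T)$, and set
\[
f=\max\bigl\{w^*-1,\ \min\{f_1,\ w^*+1\}\bigr\}.
\]
Then $\|w^*-f\|\le1$, we have $w^*-f=\varepsilon$ on $E$, and $f$ is continuous outside $\Gamma$. Furthermore,
\[
|f|\le|f_1|+(|w^*|-1)_+\le|f_1|+(|P|+|Q|-1)_+ .
\]
The right-hand side is continuous, and it vanishes on $\Gamma$ by (\ref{frame}). Hence $f$ is also continuous at the points of $\Gamma$, and Lemma \ref{forcing} applies.
\end{proof}

We can now solve the existence problem of \cite{RC} for subspaces with unique continuation.

\begin{theorem}\label{blending}
Let $S$ and $T$ be compact metric spaces without isolated points. Let $G\subset C(S)$ and $H\subset C(T)$ be non-zero finite-dimensional subspaces with unique continuation. Then $\W(G,H)$ is proximinal in $C(S\times T)$ if and only if both subspaces have continuous metric selections and $\min\{\dim G,\dim H\}=1$.

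In particular, if $G$ and $H$ are Chebyshev subspaces, then $\W(G,H)$ is proximinal if and only if one of them is one-dimensional.
\end{theorem}

\begin{proof}
If both dimensions are at least two, apply Example \ref{auerbach} and Theorem \ref{main}. Otherwise apply Corollary \ref{dimone}. For the last statement, recall that the metric projection onto a finite-dimensional Chebyshev subspace is continuous.
\end{proof}

\subsection{The regularity of the example}

Let $S=T=[0,1]$, and let $\Pi_m$ be the space of polynomials of degree at most $m$. We write $C^{j-1,1}$ for the functions whose derivatives of order $j-1$ are Lipschitz.

\begin{proposition}\label{smooth}
Let $j\ge1$ and $m,n\ge2j-1$. Then some $f\in C^{j-1,1}([0,1]^2)$ has no best approximation in $\W(\Pi_m,\Pi_n)$.
\end{proposition}

\begin{proof}
Let $\psi(s)=c\int_0^s(\xi(1-\xi))^{j-1}\,d\xi$, with $c$ chosen so that $\psi(1)=1$. Then $\psi\in\Pi_{2j-1}$. We take $S_0=T_0=[0,1]$, $a_i=b_i=i$, $g_1=h_1=\psi$ and $g_0=h_0=1-\psi$. This gives
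\[
P=(1-\psi)\otimes(1-\psi)+\psi\otimes\psi,\qquad Q=\psi\otimes(1-\psi)+(1-\psi)\otimes\psi .
\]
Thus $P,Q\ge0$ and $P+Q=1$, so that $\|w^*\|\le1$. Moreover, $Q$ vanishes to order $j$ at $(0,0)$ and $(1,1)$, and $P$ vanishes to order $j$ at the other two corners.

Put $M=\max\{m,n\}+2$ and $\rho=1/(16(M+1))$. Give alternating signs to the points of $F=\{\frac14+4i\rho:1\le i\le M\}$. This set is rigid for $\Pi_{M-2}$. Indeed, the divided difference of such a polynomial on $F$ is zero, and under the sign conditions all its terms have the same sign. Hence (\ref{chain}) holds for
\[
A_k=B_k=2^{-k}F\quad(k\text{ even}),\qquad A_k=B_k=1-2^{-k}F\quad(k\text{ odd}).
\]
The closed intervals of radius $2^{-k}\rho$ around the points of $A_k$, $k\ge0$, are pairwise disjoint. Let $\sigma=\tau$ be equal on each interval to the sign of its centre, and zero elsewhere.

For $e\in E$, let $R_e$ be the product of the two intervals around the coordinates of $e$. Let $\chi_e$ be an affine rescaling of one fixed $C^\infty$ bump function, with $0\le\chi_e\le1$, $\chi_e(e)=1$ and support in the interior of $R_e$. Define
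\[
f=\sum_{e\in E}\chi_e\,\bigl(w^*-\varepsilon(e)\bigr).
\]
On $R_e$ we have $w^*-f=(1-\chi_e)w^*+\chi_e\varepsilon(e)$. Hence $\|w^*-f\|\le1$, and $w^*-f=\varepsilon$ on $E$.

The summands are smooth, because $\sigma$ and $\tau$ are constant on $R_e$, and they have disjoint supports. Let $k\ge1$. On $R_e$, the function $w^*-\varepsilon(e)$ equals $(\tau(t)-\sigma(s))Q$ if $e\in A_k\times B_k$, and it equals $(\sigma(s)-\tau(t))P$ if $e\in A_k\times B_{k-1}$. In both cases $R_e$ has sides comparable to $2^{-k}$ and lies within $O(2^{-k})$ of a corner at which this polynomial vanishes to order $j$. By the Leibniz rule, the derivatives of order $l\le j$ of the summand are $O(2^{-k(j-l)})$. The partial sums therefore converge in $C^{j-1}$ and are bounded in $C^j$. So $f\in C^{j-1,1}$, and Lemma \ref{forcing} completes the proof.
\end{proof}

For $m=n=1$ the example is Lipschitz, and the next result shows that it cannot be $C^1$.

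\begin{proposition}\label{cone}
If $f$ and $\partial_tf$ are continuous on $[0,1]^2$, then $f$ has a best approximation in $\W(\Pi_1,\Pi_1)$.
\end{proposition}

\begin{proof}
Let $\delta=\dist(f,\W)$. Take bounded coefficients $(x,y)$ with error $\delta$ from Lemma \ref{bounded}, and put $\phi(s,t)=f(s,t)-y_t(s)$. For fixed $s$, there is an affine function of slope $c$ within $\delta$ of $\phi(s,\cdot)$ if and only if
\[
|\phi(s,t')-\phi(s,t)-c(t'-t)|\le2\delta\qquad\text{for all }t<t'.
\]
The slope of $x_s$ has this property. Hence the admissible slopes form a non-empty compact interval, whose left end point is
\[
\ell(s)=\sup_{t<t'}\frac{\phi(s,t')-\phi(s,t)-2\delta}{t'-t}.
\]

Fix $s_0$, and define $\ell_0(s)$ by the same formula with $\phi(s,t)$ replaced by $f(s_0,t)-y_t(s)$. By the mean value theorem,
\[
|\ell(s)-\ell_0(s)|\le\|\partial_tf(s,\cdot)-\partial_tf(s_0,\cdot)\| .
\]
Thus $\ell_0$ is finite. As a supremum of affine functions of $s$, it is convex and lower semicontinuous, and hence continuous on the closed interval $[0,1]$. It follows that $\ell$ is continuous at $s_0$.

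The function $c_0(s)=\sup_t(\phi(s,t)-\ell(s)t)-\delta$ is a supremum of an equicontinuous family, so it is continuous. We may therefore replace $x_s$ by $\tilde x_s(t)=c_0(s)+\ell(s)t$, with error still at most $\delta$. Finally, replace $y_t$ by the best approximation from $\Pi_1$ of the function $s\mapsto f(s,t)-\tilde x_s(t)$. It depends continuously on $t$, because $\Pi_1$ is a Chebyshev subspace.
\end{proof}

\section{On the Dirac--Frenkel principle in the uniform norm}\label{tensors}

\subsection{The tensors with a proximinal tangent space}

\begin{theorem}\label{tucker}
Let $I_\alpha=[0,1]^{m_\alpha}$ for $\alpha\in D$, and let $0\ne\bv\in{}_a\bigotimes_{\alpha\in D}C(I_\alpha)$.
\begin{enumerate}
\item[(a)] Let $d\ge3$. Then $\bZ(\bv)$ is proximinal in $C(\bI)$ if and only if $\bv$ is elementary and has no zero in $\bI$.
\item[(b)] Let $d=2$ and $\bv=v_1\otimes v_2$. Then $\bZ(\bv)$ is proximinal if and only if, for $\alpha=1,2$, the set $\partial N(v_\alpha)$ is empty or is a single point near which $v_\alpha\ge0$ or $v_\alpha\le0$.
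\item[(c)] Let $d=2$ and let $\bv$ have rank at least two. Assume that $m_1+m_2\ge3$, or that both minimal subspaces have property (P). Then $\bZ(\bv)$ is not proximinal. The second assumption holds if each minimal subspace has unique continuation or is a spline space as in Example \ref{splines}.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{sandwich}) and Proposition \ref{necessary}, if $\bZ(\bv)$ is proximinal, then every $H_\alpha$ has property (C).

(a) Assume that $\bZ(\bv)$ is proximinal. The domain of each $H_\alpha$ is a cube of dimension at least two. By Lemma \ref{zeros}(c), all $r_\alpha=1$, so $\bv=\bigotimes_\alpha v_\alpha$. Suppose that some $v_\beta$ has a zero. Since $I_\beta$ is connected, there is $b\in\partial N(v_\beta)$. Choose $\alpha\ne\beta$, and let $h=\bigotimes_{\gamma\ne\alpha}v_\gamma\in H_\alpha$. Then $\partial N(h)$ contains $\{b\}\times\prod_{\gamma\ne\alpha,\beta}\{v_\gamma\ne0\}$, which is infinite because $d\ge3$. This contradicts Lemma \ref{zeros}(a).

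The converse is a weighted form of the classical existence result for sums of univariate functions \cite{DS,LC}. If $\bv$ is elementary and has no zero, then $\bZ(\bv)$ consists of the functions $\bv\cdot\sum_\alpha x_\alpha(s_\alpha)$ with $x_\alpha\in C(I_\alpha)$. Let $f\in C(\bI)$ and $\delta=\dist(f,\bZ(\bv))$. With the normalisation $x_\alpha(0)=0$ for $\alpha\ge2$, a minimising sequence has uniformly bounded coefficients. A pointwise cluster point gives bounded functions $x_\alpha$ with
\[
\frac f\bv-\frac\delta{|\bv|}\le\sum_{\alpha\in D}x_\alpha\le\frac f\bv+\frac\delta{|\bv|}.
\]
Replace $x_1$ by
\[
\tilde x_1(s_1)=\sup_{s_2,\ldots,s_d}\Bigl(\frac f\bv-\frac\delta{|\bv|}-\sum_{\alpha\ge2}x_\alpha\Bigr).
\]
The left inequality still holds by definition, and the right one holds because $\tilde x_1\le x_1$. The function $\tilde x_1$ is a supremum of an equicontinuous family, so it is continuous. Treating $x_2,\ldots,x_d$ in turn in the same way gives a best approximation.

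(b) Necessity follows from Lemma \ref{zeros}(b). Conversely, the condition says that both minimal subspaces are simple. They then have continuous metric selections, and Proposition \ref{sufficient} applies.

(c) If $m_1+m_2\ge3$, then one of the spaces $H_\alpha$ lacks property (C) by Lemma \ref{zeros}(c). Under the second assumption, apply Theorem \ref{main} to $\bZ(\bv)=\W(U_1,U_2)$. The last statement follows from Examples \ref{auerbach} and \ref{splines}.
\end{proof}

\begin{example}\label{exception}
On the unit square, property (P) cannot be omitted from (c), even for one of the two subspaces. The tensor
\[
\bv(s,t)=(1-2s)_++(2s-1)_+\,t
\]
has rank two. Its first minimal subspace is simple, with $a=\frac12$, and its second one is $\Pi_1$. By Proposition \ref{sufficient}, $\bZ(\bv)$ is proximinal.
\end{example}

\subsection{Consequences for model reduction}

The failure of proximinality already affects linear equations $\dot{\mathbf u}=\mathbf A\mathbf u$ with a bounded operator $\mathbf A$.

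\begin{corollary}
Let $\bv_0\in\mathfrak M_{\mathfrak r}$ be such that $\bZ(\bv_0)$ is not proximinal in $C(\bI)$. Then there is a bounded linear operator $\mathbf A$ on $C(\bI)$ with the following property. For no $\theta_0>0$ is there a $C^1$ curve $\bv:[0,\theta_0)\to\mathfrak M_{\mathfrak r}$ with $\bv(0)=\bv_0$ which satisfies (\ref{DF}) on $(0,\theta_0)$ for $\mathbf F=\mathbf A$.

For $\bv_0(s,t)=1+st$ on the unit square, $\mathbf A$ can be taken to be multiplication by a Lipschitz potential. For multiplication by any $C^1$ potential, on the other hand, the infimum in (\ref{DF}) is attained at this $\bv_0$.
\end{corollary}

\begin{proof}
Let $f$ have no best approximation in $\bZ(\bv_0)$. Choose $\mathbf A$ with $\mathbf A\bv_0=f$, for example $\mathbf A\mathbf u=\mathbf u(p)f/\bv_0(p)$ with $\bv_0(p)\ne0$. Let $\Phi$ be the inverse of a chart at $\bv_0$, regarded as a map into $C(\bI)$. It is smooth, and the range of $\Phi'(c)$ is $\bZ(\Phi(c))$ \cite[Sect.~4.1]{FHN}. A curve as in the statement has the form $\bv(\theta)=\Phi(c(\theta))$ for small $\theta$, with $c$ of class $C^1$. For every vector $e$ in the model space and small $\theta>0$, condition (\ref{DF}) gives
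\[
\|\Phi'(c(\theta))\dot c(\theta)-\mathbf A\bv(\theta)\|\le\|\Phi'(c(\theta))e-\mathbf A\bv(\theta)\|.
\]
Letting $\theta\to0$ shows that $\Phi'(c(0))\dot c(0)$ is a best approximation of $f$, a contradiction.

For $\bv_0=1+st$ we have $\bZ(\bv_0)=\W(\Pi_1,\Pi_1)$. Take the potential $f/\bv_0$, with $f$ from Proposition \ref{smooth}. The last statement follows from Proposition \ref{cone}.
\end{proof}

\subsection{Concluding Remarks}

For tensors of order at least three on a product of cubes, the conclusion of \cite[Corollary 4.18]{FHN} survives in the uniform norm only at the Hartree states without zeros. At every other non-zero tensor it fails, although the tangent space is closed and complemented.

Two questions remain open here. The first is the classification on the unit square for tensors of rank at least two whose minimal subspaces both have property (C), while one of them lacks property (P). Example \ref{exception} belongs to this class. The second is whether, for $m,n\ge2$, some order of smoothness guarantees a best approximation in $\W(\Pi_m,\Pi_n)$. By Proposition \ref{smooth}, such an order would have to grow at least linearly with $\min\{m,n\}$.

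\end{document}
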